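# A Budget Anomaly in Deadline and Budget Constrained Autoscaling (DBCA) and Its Worst-Case Throughput Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DBCA algorithm supplements legacy network equipment with at most $k$ virtual instances, and $k$ is chosen on the premise that a larger budget buys better performance. In this paper, we show that this premise can fail in the Markovian model of DBCA. In an explicit limit of large buffers, long deadlines and slow setups, each instance beyond the integer part of the offered load worsens cost, waiting time, blocking and dropping together. The throughput can almost halve. We then bound the damage for all parameter values. With arrival rate $\lambda$ and service rate $\mu$, raising the budget never costs more than $10\sqrt{\lambda\mu}$ in throughput, and this order is attained as $\lambda/\mu\to\infty$. We also prove that, with idle instances switched off at once, scaling out as early as possible maximizes throughput for all values of the other parameters if and only if the mean deadline is at most the mean service time.

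## 1. Introduction

A mobile operator with a virtualized core network can rent capacity when traffic rises and release it when traffic falls. Phung-Duc, Ren, Chen and Yu [1] proposed DBCA for this purpose. It keeps $n_0$ units of legacy capacity on permanently and starts up to $k$ Virtualized Network Function (VNF) instances when jobs wait. Instances need a setup time, and jobs leave when their deadlines expire.

In [1], the choice of $k$ is a tradeoff. In the experiments there, a larger $k$ raises the cost and lowers the waiting time, the blocking probability and the dropping probability. We ask whether this must be so. *Can a larger budget make the system worse, and if so, by how much?*

In this paper, we answer the question within the model of [1]. Let $\rho=\lambda/\mu$, and let $1/\theta$ be the mean deadline.

- **The anomaly exists (Theorem 1).** Let $\rho>n_0+1$ be non-integer. In a limit of large buffers, long deadlines and slow setups, we find the exact law of the number of busy servers. Throughput strictly decreases with every instance beyond total capacity $\lfloor\rho\rfloor$. If deadlines are also long relative to the buffer, all four metrics of [1] worsen together.
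- **Short deadlines prevent it (Theorem 2).** If $\theta\ge\mu$, withholding scale-outs never increases throughput. For each $\theta<\mu$ it does so for suitable parameters. For each $\theta<\mu/2$, merely lowering $k$ can do so.
- **Its worst-case size is of order $\sqrt{\lambda\mu}$ (Theorem 3 and Corollary 1).** For $\theta\le\mu$ and all other parameters, an explicit formula gives the throughput up to $O(\sqrt{\lambda\mu})$. This yields a universal bound on the anomaly, whose order is optimal for large $\rho$.

Section 2 discusses earlier work, and Section 3 explains the mechanism. Section 4 defines the model and Section 5 contains the analysis. Section 6 gives numerical examples, and Section 7 concludes.

## 2. Related Work

Multiserver queues with exponential setup times were studied in [3] and solved exactly in [4], [5]. Recursive algorithms cover finite buffers [6], abandonment [7], and legacy capacity without and with deadlines [2], [1]. A mean-field limit appears in [8], and optimal delay and cost control is studied in [9], [10]. With unlimited servers, no legacy capacity and no losses, the number of busy servers is Poisson [3], [10]. For queues with reneging and no setups, sample-path arguments show that losses decrease with service capacity [11]. We know of no earlier result showing that a larger server cap lowers throughput in a setup queue, or bounding such a decrease.

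The closest analysis is that of Williams, Wang and Harchol-Balter [12]. They determine, within constant factors, the mean delay of a large lossless queue with long deterministic setups. The dip of order $\sqrt\rho$ in the number of busy servers after the queue empties is already central to their work. Our contribution is to show that, when jobs can be lost, a smaller budget can avoid this dip, and to bound the resulting gain uniformly.

We use two standard tools, monotone coupling and stationary drift identities [13]. The word *anomaly* follows the analogous phenomenon in paging [14].

## 3. Background

DBCA switches an instance off as soon as it has no job, while switching it on takes time. A backlog therefore protects the running instances.

If the active capacity is slightly below the load, the queue stays long and few jobs are lost. One more instance drains the queue. That instance is then switched off, and others may follow before the backlog returns. With slow setups, the system spends a long time recovering the capacity it had before.

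## 4. The DBCA Algorithm

### 4.1 System Model

We choose the time unit so that $\mu=1$ and $\lambda=\rho>0$. The setup rate is $\alpha>0$ and the abandonment rate is $\theta\ge0$. There are $N=n_0+k$ servers and room for $K$ jobs, where $1\le N\le K<\infty$. A positive number divided by $0$ is read as $\infty$.

The state $(b,q)$ gives the numbers of busy servers and waiting jobs. Here $b\le N$, $b+q\le K$, and $q=0$ if $b<n_0$. The transitions are as follows.

- **Arrival**, at rate $\rho$ if $b+q<K$: to $(b+1,0)$ if $b<n_0$, and otherwise to $(b,q+1)$.
- **Departure**, at rate $b+\theta q$: to $(b,q-1)$ if $q>0$, and otherwise to $(b-1,0)$.
- **Setup completion**, at rate $u(b,q)=\alpha\min(q,N-b)$: to $(b+1,q-1)$.

This is the chain of [1] in different coordinates.

A *throttled rule* replaces $u$ by any function $v$ with $0\le v\le u$. Examples are DBCA itself, DBCA with a smaller $k$ or $\alpha$, and rules that run setups only when the queue is long. Every state leads to $(0,0)$, so each rule has a unique stationary distribution.

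### 4.2 Performance Metrics

Let $(B,Q)$ be stationary and let $L=B+Q$. The cost, blocking probability, mean waiting time and dropping probability are
$$S=E[(\min(L,N)-n_0)^+],\quad P_b=P(L=K),\quad W_q=\frac{E[Q]}{\rho(1-P_b)},\quad P_d=\theta W_q .$$
In [1], waiting time is computed as sojourn time minus $1/\mu$. This gives $(1-\theta)W_q$, and Theorem 1 holds with either convention.

The throughput $E[B]$ is denoted by $T$ under DBCA and by $T^v$ under a throttled rule. Conservation of jobs gives
$$\rho=E[B]+\rho P_b+\theta E[Q].\tag{1}$$
Thus the fraction of jobs that DBCA blocks or drops is $1-T/\rho$.

## 5. Analytical Model

**Table 1. Notation under a rule $v$**

| Notation | Meaning |
|---|---|
| $a_i(q)$ | $P(B=i,\,Q=q)$ |
| $p_i$ | $P(B=i)$, the mass of level $i$ |
| $F_i(q)$ | $\sum_{l\ge q}v(i,l)a_i(l)$, taken as $0$ for $i<n_0$ |
| $f_i$ | $F_i(1)$, the setup flow out of level $i$ |
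| $s$ | $\sqrt\rho$ |

Balancing the flows across $\{B\ge i\}$, $\{B=i,Q\ge q\}$ and $\{L\ge j\}$ gives
$$i\,a_i(0)=f_{i-1},\qquad n_0<i\le N,\tag{2}$$
$$\rho a_i(q-1)+F_{i-1}(q+1)=(i+\theta q)a_i(q)+F_i(q),\qquad n_0\le i\le N,\ \ 1\le q\le K-i,\tag{3}$$
$$\rho P(L=j-1)=jP(L=j),\qquad 1\le j\le n_0.\tag{4}$$
Summing (3) over $q$ and adding (2), we obtain
$$(i-\rho)p_i\le\sum_{q\ge1}F_{i-1}(q),\qquad n_0<i\le N.\tag{5}$$

### 5.1 The Budget Anomaly

**Theorem 1.** *Fix $n_0$ and a non-integer $\rho$ with $m=\lfloor\rho\rfloor>n_0$. Let $K,\theta,\alpha$ vary so that, with $\ell=\min(K,1/\theta)$,*
$$\ell\to\infty,\qquad \alpha\ell\to0,\qquad \log(1/\alpha)=o(\ell).$$
*Consider DBCA with a fixed $N\ge m$.*

*(a) If $N=m$, then $p_m\to1$. If $N>m$, the law of $B$ converges to the distribution on $\{n_0,\dots,m\}$ with weights proportional to*
$$\frac{\rho^i}{i!\,(N-i)}.\tag{6}$$

*(b) We have $S\to k$. The limiting throughput $T_N$ is strictly decreasing in $N\ge m$.*

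*(c) If also $\theta K\to0$, then $P_b\to1-T_N/\rho$ and $W_q\sim K/T_N$. If moreover $\theta>0$, then for fixed $k'>k\ge m-n_0$, each of $S,W_q,P_b,P_d$ is eventually strictly larger with budget $k'$ than with budget $k$.*

For example, $\alpha=\theta=K^{-2}$ satisfies all the conditions.

*Proof.* For $i>m$, (5) and (1) give
$$(i-\rho)p_i\le\alpha N E[Q]\le\alpha N\rho\ell\to0.$$

Fix $0<c<\rho-m$. Put $H=\lfloor c\ell\rfloor$ and $\gamma=(m+c)/\rho<1$. Eventually $H\le K-m$. For $n_0\le i\le m$ and $1\le q\le H$, (3) gives $a_i(q-1)\le\gamma a_i(q)+\alpha N/\rho$. Hence, uniformly in $0\le q\le H$,
$$a_i(q)\le\gamma^{H-q}+O(\alpha).$$
By (4), $P(B<n_0)=O(a_{n_0}(0))\to0$. Since $\alpha\ell\to0$, it follows that
$$P(Q\le c'\ell)\to0\qquad\text{for every }c'<c.\tag{7}$$
In particular $S\to k$. Also, uniformly for $1\le q\le H/2+1$,
$$F_i(q)=\alpha(N-i)p_i+o(\alpha).$$

For $n_0<i\le m$ and $1\le q\le H/2$, equation (3) now reads
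$$a_i(q-1)=\frac{i+\theta q}{\rho}\,a_i(q)+\frac{f_i-f_{i-1}}{\rho}+o(\alpha).$$
Iterate this up to $q=\lfloor H/2\rfloor$. The remainder is at most $\gamma^{\lfloor H/2\rfloor}=o(\alpha)$. Since $\theta\to0$, dominated convergence gives
$$a_i(0)=\frac{f_i-f_{i-1}}{\rho-i}+o(\alpha).$$
With (2), this yields $\rho f_{i-1}=if_i+o(\alpha)$, that is,
$$\rho(N-i+1)p_{i-1}=i(N-i)p_i+o(1).$$
Normalization proves (a).

For $N>m$, passing from $N$ to $N+1$ multiplies the weights (6) by $(N-i)/(N+1-i)$. This factor strictly decreases in $i$, so the mean strictly decreases. Also $T_{m+1}<m=T_m$. This proves (b).

If $\theta K\to0$, then eventually $\ell=K$. The proof of (7) then works for every $c\in(0,1)$, with any fixed $\gamma\in(m/\rho,1)$. Hence $E[Q]\sim K$ and $\theta E[Q]\to0$, and (c) follows from (1) and (b). ∎

**Remark.** Take $n_0=0$ and let $N\to\infty$ in (6). The result is the law of the Erlang loss system with $m$ servers. A very large budget thus gives the throughput of $m$ servers *with no buffer*:
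$$T_\infty=\rho\,(1-\mathrm{Er}(m,\rho)),\qquad \mathrm{Er}(m,\rho)=\frac{\rho^m/m!}{\sum_{i=0}^m\rho^i/i!}.$$
For $1<\rho<2$ we get $T_\infty/T_1=\rho/(1+\rho)$, which tends to $1/2$ as $\rho\downarrow1$. As $\rho\to\infty$, Stirling's formula and the central limit theorem give
$$T_m-T_\infty\sim\sqrt{2\rho/\pi}.\tag{8}$$

### 5.2 The Role of the Deadline

**Theorem 2.**

*(a) If $\theta\ge1$, then $T^v\le T$ for every throttled rule and all other parameters. In particular, $T$ is nondecreasing in $k$ and $\alpha$.*

*(b) For every $0\le\theta<1$, there are parameters and a throttled rule with $T^v>T$.*

*(c) For every $0\le\theta<1/2$, there are parameters for which DBCA has smaller throughput with $k=2$ than with $k=1$.*

*Proof.* (a) Use the coordinates $(b,j)$ with $j=b+q$. We couple the throttled chain $(b,j)$ with the DBCA chain $(b',j')$ so that $b\le b'$ and $j\le j'$.

Arrivals occur together. They act by the monotone map
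$$(b,j)\mapsto\big(\max(b,\min(j+1,n_0)),\ \min(j+1,K)\big).$$

Departures act by the monotone map $(b,j)\mapsto(\min(b,j-1),j-1)$, at rate $\theta j-(\theta-1)b$. If $j<j'$, a departure in either chain preserves the order. If $j=j'$, the lower chain has at least the rate of the upper one, so it can accompany each departure of the upper chain.

If $b<b'$, a setup in either chain preserves the order. If $b=b'$, the upper chain has at least the setup rate of the lower one, so it can accompany each setup of the lower chain. Taking long-run averages proves (a).

For $\theta=0$, parts (b) and (c) follow from Theorem 1 with $n_0=0$ and $\rho=3/2$. So fix $0<\theta<1$. Take $n_0=0$, $K=\lceil\rho/\theta\rceil$ and $\rho$ large. The constants in $O(\cdot)$ below depend only on $\theta$.

For $i=1,2$, define
$$\tau_i(q)=\sum_{j=0}^{K-i-q}\frac{\rho^j}{\prod_{l=0}^{j}(i+\theta(q+l))},\qquad \sigma_i=\tau_i(0).$$
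Then $\tau_i(K-i+1)=0$, and $(i+\theta q)\tau_i(q)=1+\rho\tau_i(q+1)$ for $0\le q\le K-i$. Multiply (2) by $\tau_i(0)$ and (3) by $\tau_i(q)$, and sum. Under any rule,
$$\sum_{q\ge0}F_{i-1}(q+1)\tau_i(q)=p_i+\sum_{q\ge1}F_i(q)\tau_i(q).\tag{9}$$
Since $\tau_i$ decreases and $\tau_i(1)\le i\sigma_i/\rho$, we have $\sum_q\tau_i(q)=O(\sigma_i)$. Also $\tau_1(1)=(\sigma_1-1)/\rho\ge\sigma_1/(2\rho)$.

The terms of $\sigma_2$ increase while $2+\theta j\le\rho$. Hence those with $j\ge\lfloor\rho/(4\theta)\rfloor$ make up at least half of $\sigma_2$. The ratio of the $j$th terms of $\sigma_2$ and $\sigma_1$ is
$$\prod_{l=0}^j\frac{1+\theta l}{2+\theta l}=O(j^{-1/\theta}).$$
Therefore
$$\sigma_2/\sigma_1=O(\rho^{-1/\theta}).\tag{10}$$

Consider DBCA with $k=2$, and put $\Delta=\sum_{q\ge1}F_1(q)\tau_1(q)$. These estimates and (9) give
$$\Delta\ge\frac{\sigma_1f_1}{2\rho},\qquad p_1+\Delta=O(\sigma_1)f_0,\qquad p_2=O(\sigma_2)f_1.\tag{11}$$
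Note that $1-T=p_0-p_2$.

(b) By (10) and (11), $p_2/\Delta=O(\rho^{1-1/\theta})$ uniformly in $\alpha$. Fix $\rho$ so large that $\Delta>3p_2$. Since $f_0,f_1\le2\alpha$, we can then take $\alpha$ so small that $p_0-p_2\ge1/2$.

Let $v(0,\cdot)=u(0,\cdot)$ and $v(1,\cdot)=0$. Both chains enter level $0$ only at $(0,0)$ and move identically there, so their level-$0$ probabilities are proportional. By (9), the throttled chain has $p_1^v/p_0^v=(p_1+\Delta)/p_0$. Thus
$$1-T^v=\frac{p_0}{1+\Delta-p_2}<p_0-p_2=1-T,$$
because $(p_0-p_2)(\Delta-p_2)>p_2$.

(c) Take $\alpha=(\sigma_1\sigma_2)^{-1/2}$, which is at most $1$ for large $\rho$. Since $\theta<1/2$, (10) gives
$$\alpha\sigma_2=1/(\alpha\sigma_1)=o(1/\rho).$$
For $k=2$, (11) and $f_0\le2\alpha p_0$ give $f_1=O(\alpha\rho)p_0$. Hence $p_2=o(p_0)$ and $p_1=f_0+f_1/\alpha=O(\rho)p_0$. So $1-T\ge c/\rho$ for some constant $c>0$.

For $k=1$, we have $p_0=a_0(0)+f_0/\alpha$. Equation (3) gives $\rho a_0(0)=\theta a_0(1)+f_0\le(1+\theta/\alpha)f_0$, and (9) gives $\sigma_1f_0\le1$. Therefore
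$$1-T=p_0\le\frac{1+(\alpha+\theta)/\rho}{\alpha\sigma_1}.\tag{12}$$
This is $o(1/\rho)$, which proves (c). ∎

### 5.3 A Bound for All Parameters

By Theorem 2(a), it remains to bound the anomaly for $0\le\theta\le1$. We assume this range until Corollary 1. For integers $1\le m<\min(N,\rho)$, define
$$r_m=\min\Big(N-m,\ \frac{\rho-m}{\theta}\Big),\qquad \Pi_m=\prod_{l=0}^{K-m}\max\Big(1,\frac{\rho}{m+\theta l}\Big).$$
Informally, $\alpha r_m$ is the setup rate available at level $m$, and $\Pi_m$ measures how rarely the queue empties there. We will show that their product locates the throughput.

**Lemma 1.** *Given real numbers $\eta_b(q)$, put*
$$\Gamma(b,q)=(b+\theta q)\eta_b(q)-\rho\,\eta_b(q+1)\mathbf 1_{\{b+q<K\}},$$
$$J(b,q)=\sum_{l=0}^{q-1}\eta_{b+1}(l)-\sum_{l=1}^{q}\eta_b(l).$$
*Under any throttled rule,*
$$E[\Gamma(B,Q)]=E[v(B,Q)J(B,Q)]+\rho E[J(B,1);\,B<n_0].\tag{13}$$

*Proof.* Let $V(b,q)=\sum_{l=1}^b\eta_l(0)+\sum_{l=1}^q\eta_b(l)$. A departure changes $V$ by $-\eta_b(q)$, and a setup changes it by $J(b,q)$. An accepted arrival changes it by $\eta_b(q+1)$, plus $J(b,1)$ if $b<n_0$. The stationary mean drift of $V$ is zero. ∎

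For the next two lemmas, fix an integer $m$ with $1\le m<\min(N,\rho)$. Write $r=r_m$, $\Pi=\Pi_m$ and
$$D=\rho-m,\qquad \kappa=2\rho/D,\qquad R=\min(K-m+1,\lceil D/\theta\rceil)\ge r,$$
$$\delta(q)=\prod_{l=q}^{R-1}\frac{\rho}{m+\theta l}.$$
The function $\delta$ decreases from $\delta(0)=\Pi$ and equals $1$ for $q\ge R$. For $q\le R$ we have $\theta(q-1)<D$, so the arithmetic-geometric mean inequality gives
$$\delta(q)=\Pi\prod_{l<q}\frac{m+\theta l}{\rho}\le\Pi\,(1-1/\kappa)^q.\tag{14}$$
Sum the geometric series and apply (14) again at $\min(q,R)$. For every $q\ge0$,
$$\sum_{l<\min(q,R)}\delta(l)\le\kappa\,(\Pi-\delta(q)).\tag{15}$$

**Lemma 2.** *If $m\ge n_0$, every throttled rule satisfies*
$$T^v\le m+s+\alpha r\Pi\,(3/2+\kappa/s).$$

*Proof.* We may assume $T^v>m$. By (1),
$$E[v]\le\alpha\min(N-T^v,E[Q])\le\alpha r.$$
Apply Lemma 1 with $\eta_b(q)=c_b\delta(q)+(1-c_b)\omega(q)$, where
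$$c_b=\min\big(1,(b-m)^+/s\big),\qquad \omega(q)=\min\big(1,(q-D/\theta)^+/s\big).$$
Then $\Gamma=c_b\Gamma^\delta+(1-c_b)\Gamma^\omega$, where $\Gamma^\delta$ and $\Gamma^\omega$ are formed from $\delta$ and $\omega$ alone.

If $b\ge m$, then $q\le K-m$, and so $(m+\theta q)\delta(q)\ge\rho\delta(q+1)$. Hence $\Gamma^\delta\ge(b-m)\delta(q)\ge b-m$. Since $\omega(q)>0$ implies $\theta q>D$, in every state
$$\Gamma^\omega\ge(b+\theta q-\rho)\omega(q)-s\ge\min(b-m,0)-s.$$
Checking the cases $c_b=0$, $0<c_b<1$ and $c_b=1$ gives $\Gamma\ge b-m-s$.

Next,
$$J(b,q)=\eta_b(0)-\eta_b(q)+(c_{b+1}-c_b)\sum_{l<q}(\delta(l)-\omega(l)).$$
We have $0\le c_{b+1}-c_b\le1/s$. This difference vanishes unless $b\ge m$, in which case $q\le K-m$. By (15), the terms with $l<R$ sum to at most $\kappa(\Pi-1)$. Any other term has $l\ge D/\theta$ and equals $1-\omega(l)$, so these terms sum to at most $1+s/2$. Since $\kappa\ge1$ and $\Pi\ge1$, we get
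$$J\le\Pi\,(3/2+\kappa/s).$$
For $b<n_0$ we have $J(b,1)=-\omega(1)\le0$. Substituting these bounds in (13) proves the lemma. ∎

**Lemma 3.** *Suppose that $\min(N-m,D)\ge4s$, $m\ge n_0+s/2$ and $\alpha r\Pi\ge500D$. Then DBCA satisfies $T\ge m-2.1s$.*

*Proof.* Since $\theta\le1$, we have $r\ge4s$. Also $\kappa\le s/2$. Put
$$G=m-T,\qquad X=E[(m-B)^+;\,Q>r/2].$$
We may assume $G>0$.

We first show that most of the deficit $G$ occurs while the queue is long. Let $\chi$ equal $1$ on $[0,r/2]$, equal $0$ on $[r,\infty)$, and be linear in between. Apply Lemma 1 with $\eta_b(q)=\chi(z)$, where $z=q+(b-m)^+$.

Here $J=0$ for $b\ge m$, and $J=1-\chi(q)\ge0$ for $b<m$. So $E[\Gamma]\ge0$. If $b+q=K$, then $z\ge K-m\ge r$, so the indicator in $\Gamma$ can be dropped. If $\chi(z)>0$, then $\theta q\le\theta r\le D$. Hence
$$\Gamma\le(b+\theta q-\rho)\chi(z)+2\rho/r\le(b-m)\chi(z)+s/2.$$
Thus $E[(m-B)\chi]\le s/2$. Since $E[(m-B)(1-\chi)]\le X$, we obtain
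$$G\le X+s/2.\tag{16}$$

Next we bound $X$. Apply Lemma 1 with $\eta_b(q)=y(\delta(q)-1)$, where $y=(m-b)^+$. Then
$$\Gamma=y\,\big[D-\theta q-y(\delta(q)-1)\big]\mathbf 1_{\{q<R\}}\le Dy.$$
For $q\le r/2$,
$$\delta(q)-1\ge\sum_{l=q}^{R-1}\frac{D-\theta l}{\rho}\ge\frac{(R-q)(D-\theta q)}{2\rho}\ge\frac{r(D-\theta q)}{4\rho}.$$
For such $q$, therefore,
$$\Gamma\le(D-\theta q)\,y\Big(1-\frac{yr}{4\rho}\Big)\le\frac{D\rho}{r}\le\frac{Ds}{4}.$$
It follows that
$$E[\Gamma]\le D\,(X+s/4).\tag{17}$$

For $b\ge m$ we have $J=0$. For $b<m$, (15) gives
$$J=y(\Pi-\delta(q))-\sum_{l<q}(\delta(l)-1)\ge(y-\kappa)(\Pi-\delta(q)).$$
The last term of (13) is nonnegative, because $y\ge s/2\ge\kappa$ when $b<n_0$.

If $b<m$ and $q>r/2$, then $u(b,q)\ge\alpha r/2$. In the same states, (14) gives
$$\delta(q)\le\Pi e^{-r/(2\kappa)}\le\Pi e^{-4}<0.02\,\Pi.$$
By (1),
$$E[u]\le\alpha\min\big(N-m+G,\ (D+G)/\theta\big)\le\alpha r\big(1+G/(4s)\big).$$
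Consequently
$$E[\Gamma]\ge0.49\,\alpha r\Pi X-\kappa\Pi E[u]\ge\alpha r\Pi\,(0.49X-s/2-G/8).$$
Combine this with (17) and $D\le0.002\,\alpha r\Pi$ to get $0.488X\le0.5005s+G/8$. By (16), $0.363G\le0.7445s$, so $G\le2.1s$. ∎

**Lemma 4.** *We have $T\ge\min(n_0,\rho)-s$.*

*Proof.* Let $w=\min(n_0,\rho)$ and $g(j)=(w-j)^+$. By (4), $E[Lg(L)]=\rho E[g(L+1)]$. Hence
$$E[g(L)^2]\le E[(\rho-L)g(L)]=\rho E[g(L)-g(L+1)]\le\rho.$$
So $E[g(L)]\le s$. Finally, $B\ge\min(L,n_0)\ge w-g(L)$. ∎

**Theorem 3.** *Let $0\le\theta\le1$. Let $m^*$ be the least integer $m\ge\max(n_0,1)$ such that*
$$m\ge\min(N,\rho)\qquad\text{or}\qquad\alpha r_m\Pi_m\le\sqrt\rho,$$
*and put $T^*=\min(m^*,\rho)$. Then, for all values of the other parameters,*
$$T^*-6.5\sqrt\rho\ \le\ T\ \le\ \sup_vT^v\ \le\ T^*+3.5\sqrt\rho,$$
*where the supremum is over throttled rules.*

*Proof.* Always $T^v\le\min(N,\rho)$. This gives the upper bound if $m^*\ge N$ or $m^*\ge\rho-3.5s$. Otherwise apply Lemma 2 at $m=m^*$, where $\alpha r\Pi\le s$ and $\kappa\le s$.

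The lower bound is trivial if $s\le6.5$, since then $T^*\le6.5s$. So assume $s>6.5$, and put
$$h=\lceil4s\rceil,\qquad m_1=m^*-1,\qquad m=m_1-h\ge m^*-4s-2.$$
If $m<n_0+s/2$, Lemma 4 gives $T\ge T^*-5.5s-2$, which suffices.

Otherwise $m_1\ge\max(n_0,1)$. The minimality of $m^*$ gives $m_1<\min(N,\rho)$ and $\alpha r_{m_1}\Pi_{m_1}>s$. In particular, $\min(N-m,D)>h\ge4s$, where $D=\rho-m$.

Since $i+1+\theta l\ge i+\theta(l+1)$, comparing factors gives $\Pi_i\ge(\rho/i)\Pi_{i+1}$ for $m\le i<m_1$. Hence
$$\log\frac{\Pi_m}{\Pi_{m_1}}\ge\sum_{i=m}^{m_1-1}\frac{\rho-i}{\rho}\ge\frac{hD}{2\rho}\ge\frac{2D}{s}.$$
As $r_m\ge r_{m_1}$ and $D/s\ge4$,
$$\alpha r_m\Pi_m\ge s\,e^{2D/s}\ge De^8/4>500D.$$
Lemma 3 now gives $T\ge m^*-6.1s-2\ge T^*-6.5s$. ∎

**Corollary 1.** *In the original time unit, for all parameters and all $\theta\ge0$, every throttled rule satisfies*
$$T^v-T\le10\sqrt{\lambda\mu}.$$
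*In particular, no increase of $k$ or $\alpha$ lowers the throughput by more than this amount. Conversely, as $\rho\to\infty$ through non-integers, there are parameters for which an increase of $k$ lowers it by $(\sqrt{2/\pi}-o(1))\sqrt{\lambda\mu}$.*

*Proof.* The bound follows from Theorem 2(a) and Theorem 3, since $\mu\sqrt\rho=\sqrt{\lambda\mu}$. The converse follows from Theorem 1 and (8). ∎

**Remark.** Equivalently, raising the budget increases the fraction of lost jobs by at most $10/\sqrt\rho$. The constant is not optimized, and the bound is informative only for $\rho>100$.

## 6. Numerical Results

All values in this section come from the formulas above. No simulation is used.

### 6.1 Impacts of the Number of VNF Instances $k$

Table 2 lists the limiting fraction of lost jobs, $1-T_N/\rho$, from Theorem 1. In the second row, the first instance that brings the capacity above the load multiplies the loss by about eight.

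**Table 2. Limiting fraction of lost jobs, with $m=\lfloor\rho\rfloor$**

| | $N=m$ | $N=m+1$ | $N=m+2$ | $N\to\infty$ |
|---|---|---|---|---|
| $n_0=0,\ \rho=1.1$ | 0.091 | 0.375 | 0.434 | 0.524 |
| $n_0=2,\ \rho=5.1$ | 0.020 | 0.161 | 0.193 | 0.257 |

### 6.2 Impacts of a Small System Capacity $K$

The anomaly does not need a large buffer. Take the default rates $\mu=1$ and $\alpha=0.005$ of [1], with $n_0=0$, $\rho=1.5$, $K=20$ and $\theta=0$.

For $k=1$, the derivation of (12) applies with $\sigma_1=2(1.5^{20}-1)>6648$. It gives $T>0.969$.

For $k=2$, put $x=2/3$. Equation (3) gives $a_1(q)\le x^{19-q}a_1(19)+2f_1$, and we have $\alpha a_1(19)\le f_1$. Summing (2) and (3) at level $1$ with weights $x^q$ then gives
$$3f_0\ge2\Big(f_1-\alpha\sum_{q\ge1}a_1(q)x^q\Big)\ge2f_1(1-19x^{19}-4\alpha).$$
Hence $p_0\ge100f_0\ge64f_1$. By (5), $p_2\le38f_1\le0.6p_0$. Also $p_1=f_0+200f_1\le3.135p_0$. So $p_0>0.211$, and $T=1-p_0+p_2<0.916$.

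The second instance therefore lowers the throughput by more than 5%. By continuity, the same holds for small $\theta>0$.

## 7. Conclusions

In this paper, we have shown that budget and performance need not trade off under DBCA. With a large buffer, long deadlines and slow setups, a larger budget can worsen all four metrics at once. The throughput lost by raising the budget is never more than $10\sqrt{\lambda\mu}$, and this order is optimal for large loads. No throughput is lost when $\theta\ge\mu$.

Three questions remain for future work. For $\mu/2\le\theta<\mu$, throttling can increase throughput, but we have not determined whether lowering $k$ alone can. The best asymptotic constant in Corollary 1 lies between $\sqrt{2/\pi}$ and $10$. Finally, we do not know whether raising the budget can ever cost more than half of the throughput.
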